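\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\LARGE\bf The exact rate in the functional central limit theorem\\[3pt]
for the partial sums of sorted i.i.d.\ random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

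\begin{abstract}
Let $(X_i,\xi_i)$ be i.i.d.\ pairs in $[0,1]\times\R$, where $X_1$ has no atoms and $\E(\xi_1^2)<\infty$. For every such law and every $n$, we determine up to absolute constants the quadratic Wasserstein distance, in the uniform norm, between the centred and normalised process $t\mapsto\sum_{i\le n}\xi_i\1_{X_i\le t}$ and its Gaussian limit. In particular, when $\xi_i=f(X_i)$, this distance is $O(\log n/\sqrt n)$ if and only if $f$ is essentially bounded.
\end{abstract}

\section{Introduction}

Consider independent copies $(X_i,\xi_i)$, $i\ge1$, of a pair $(X,\xi)$ with law $\mu$ on $\X=[0,1]\times\R$. We call $X$ the position and $\xi$ the mark, and we always assume $\E(\xi^2)<\infty$. Sorting the first $n$ pairs by position and adding their marks in that order gives the process
\[
Z_n(t)=\frac1n\sum_{i=1}^n\xi_i\1_{X_i\le t},\qquad t\in[0,1].
\]
Put $Z(t)=\E(\xi\1_{X\le t})$ and $Y_n=\sqrt n\,(Z_n-Z)$. Let $Y$ be the centred Gaussian process with covariance $\E(\xi^2\1_{X\le s\wedge t})-Z(s)Z(t)$. Marckert \& Renault \cite{MR} proved that $Y_n$ converges in distribution to $Y$ in $D[0,1]$ when $\xi=f(X)$, under a hypothesis on the conditional variances of $f(X)$ over intervals. Our subject is the size of the error,
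\[
\W(Y_n,Y)=\inf\big(\E\|Y_n-Y\|_\infty^2\big)^{1/2},
\]
where the infimum runs over all couplings.

This error depends on where the large marks are placed, and not only on their law. For an interval $I\subset[0,1]$ and $y\ge0$, set
\[
v(I,y)=n\,\E\big(\xi^2\1_{X\in I,\,|\xi|>y}\big),\qquad v(I)=v(I,0),\qquad \bar v(y)=v([0,1],y),
\]
and
\[
\tau_r(I)=\sup_{0<y\le r}\ \frac{y}{1+\log\big(v(I)/v(I,y)\big)},
\]
the quotient being $0$ when $v(I,y)=0$. If $|\xi|$ equals a constant $\gamma\le r$ on $I$, then $\tau_r(I)=\gamma$. In general $\tau_r(I)$ is the size of the marks on $I$, with rare values discounted logarithmically.
\begin{quotation}
\noindent A number $r>0$ is \emph{admissible} if $\bar v(r)\le r^2$ and if every finite family of disjoint intervals with $v(I)>0$ satisfies
\begin{equation}\label{eq:adm}
\sum_I\exp\Big(-\frac r{\tau_r(I)}-\frac{r^2}{v(I)}\Big)\le1 .
\end{equation}
We denote by $R_n$ the infimum of the admissible numbers.
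\end{quotation}

\begin{theo}\label{theo:main}
There are absolute constants $c,C>0$ such that, if $X$ has no atoms and $\E(\xi^2)<\infty$, then for every $n\ge1$,
\[
c\,\frac{R_n}{\sqrt n}\ \le\ \W(Y_n,Y)\ \le\ C\,\frac{R_n}{\sqrt n}.
\]
\end{theo}

From this we can find the worst placement of marks with a given law. Let
\[
\Phi(x)=x^2e^{-1/x},\quad \Phi(0)=0,\qquad R_n^*=\inf\{r>0:\ n\,\E\,\Phi(|\xi|/r)\le1\}.
\]

\begin{theo}\label{theo:law}
Assume $\E(\xi^2)<\infty$. The following hold with absolute constants $c,C>0$.
\begin{itemize}
\item[(i)] Whether or not $X$ has atoms, $\W(Y_n,Y)\le CR_n^*/\sqrt n$.
\item[(ii)] If $X$ has no atoms and $|\xi|$ is a monotone function of $X$, then $\W(Y_n,Y)\ge cR_n^*/\sqrt n$.
\item[(iii)] If $X$ has no atoms, $\xi=f(X)$, and $\|f\|_\infty\in[0,\infty]$ is the essential supremum of $|f(X)|$, then
\[
c\|f\|_\infty\le\liminf_n\frac{\sqrt n}{\log n}\W(Y_n,Y)\le\limsup_n\frac{\sqrt n}{\log n}\W(Y_n,Y)\le C\|f\|_\infty .
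\]
\end{itemize}
\end{theo}

Here is what these formulas give in some examples. If $\E|\xi|^q<\infty$ for some $q\ge2$, dominated convergence yields $R_n^*=o(n^{1/q})$. The case $q=2$ contains the theorem of \cite{MR}. Now let $X$ be uniform. For the example $f(x)=x^{-\alpha}$, $0<\alpha<1/2$, considered in \cite{MR}, the distance has exact order $n^{\alpha-1/2}$. For $f(x)=\log(1/x)$ the marks are exponentially distributed, and the exact order is $(\log n)^2/\sqrt n$. If instead the exponential marks are independent of the positions, then $\tau_r(I)$ is of order $1$ for $r\ge1$, and the exact order drops to $\log n/\sqrt n$.\medskip

Weak convergence under $\E(\xi^2)<\infty$ alone is not new. It follows from the theory of VC subgraph classes (van der Vaart \& Wellner \cite[Lemma 2.6.18 and Thm.\ 2.5.2]{VW}); see also Bhattacharya \cite{Bh} and Stute \cite{St}. As for rates, Koml\'os, Major \& Tusn\'ady \cite{KMT} found the order $\log n/\sqrt n$ for $\xi=1$, and their upper bound passes to functions $f$ of bounded variation by an integration by parts. The extensions to classes of functions by Koltchinskii \cite{Ko}, Rio \cite{Rio94} and Cattaneo \& Yu \cite{CY} use regularity of the functions. The general couplings of Berthet \& Mason \cite{BM} do not, but they lose a power of $n$; see Cattaneo, Masini \& Underwood \cite{CMU} for recent general couplings. Horv\'ath \cite{Ho} treats marks independent of the positions.

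The results closest in spirit to Theorem \ref{theo:main} are Sakhanenko's upper bounds \cite{Sa84,Sa06} for sums of independent, non identically distributed variables, and $\tau_r(I)$ is a local variant of the parameter in \cite{Sa84}. In our setting this parameter varies with the place and the scale, and the increments are dependent because the sample size is fixed. We know of no earlier estimate for $Y_n$ that is matched by a lower bound for each atomless law of positions and each square integrable mark.\medskip

\noindent{\bf Note.} The coupling is built for each $n$ separately. We make no claim about approximating the whole sequence $(Y_n)$ by a single Kiefer type process.\medskip

The lower bound comes from clusters of marks, as in the Erd\H os--R\'enyi argument \cite{ER} for the optimality of \cite{KMT}. For the upper bound we pass to a Poisson sample and make it Gaussian from left to right, using the part already treated to smooth the next piece. Several ingredients are borrowed. The intermediate law, half Gaussian and half Poisson with three matching moments, is the one used on the real line by Rio \cite{Rio09} and by Dedecker, Merlev\`ede \& Rio \cite{DMR}. Zhai \cite{Zh} runs Lindeberg's method in a transport distance, and Chatterjee \cite{Ch} obtains strong embeddings from integration by parts identities. The splitting of a square in Lemma \ref{lem:cubic} is a martingale form of Bony's paraproduct \cite{Bo}, and the interpolation leading to \eqref{eq:one} is that of Peyre \cite{Pe}.

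\section{Proof of Theorem \ref{theo:main}}

Write $S=\sqrt n\,Y_n$ and $G=\sqrt n\,Y$. We regard $X$ and $\xi$ as functions on $(\X,\mu)$, and identify an interval $I$ with the set $\{X\in I\}$. For a random function or vector $A$, let $\tn A=(\E\|A\|_\infty^2)^{1/2}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\subsection*{The lower bound}

Let $\mathsf d=\W(S,G)$ and let $\delta$ be a small absolute constant. By homogeneity it is enough to show that $r=1$ is admissible when $\mathsf d<\delta/16$.

The process $G$ is continuous and the jumps of $S$ are the $\xi_i$, so $4\mathsf d^2\ge\E\max_i\xi_i^2$. According to whether $n\P(|\xi|>\delta)$ is at least $1$ or not, this expectation is at least $(1-1/e)\delta^2$ or $(1-1/n)^{n-1}\bar v(\delta)$. Hence $4e\,\mathsf d^2\ge\min(\delta^2,\bar v(\delta))$, and so $\bar v(1)\le\bar v(\delta)\le1/2$.

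Suppose that \eqref{eq:adm} fails for $r=1$ and some family of intervals. For $\delta<y\le1$,
\[
\exp\Big(-\frac1y\Big(1+\log\frac{v(I)}{v(I,y)}\Big)-\frac1{v(I)}\Big)\le\frac{v(I,y)}{v(I)}e^{-1/v(I)}\le v(I,\delta).
\]
Therefore $\sum_Ie^{-L(I)}>1/2$, where $L(I)=1/\tau_\delta(I)+1/v(I)\ge1/\delta$. This sum equals $\int_{1/\delta}^\infty\#\{I:L(I)<\ell\}e^{-\ell}d\ell$. So for some $\ell\ge1/\delta$, at least $e^{\ell/2}$ intervals satisfy $L(I)<\ell$. Each of them has $v(I)>1/\ell$, and has a level $y\in(1/\ell,\delta]$ such that
\begin{equation}\label{eq:share}
v(I,y)\ge v(I)e^{-\ell y}.
\end{equation}
Double $y$ as long as $y\le\delta$ and $v(I,2y)\ge v(I,y)/2$; this preserves \eqref{eq:share}. If we end with $y>\delta$, then $v(I,\delta)\ge e^{-2\delta\ell}/\ell$, which can happen for at most $\ell e^{2\delta\ell}$ intervals. We keep $\lceil e^{\ell/4}\rceil$ of the others.

In each retained interval, the marks in $(y,2y]$ or those in $[-2y,-y)$ carry a proportion at least $e^{-\ell y}/4$ of $v(I)$. Cutting $I$ into pieces of equal $v$-measure, we find a subinterval $I'$ with the same property and $\delta^3/\ell\le v(I')\le w:=2\delta^3/\ell$. Let $B\subset I'$ be the set of points carrying such marks, and put $z=\ell y\ge1$ and $k=\lceil\delta/y\rceil\le2\delta\ell/z$. Then
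\[
\frac{n\mu(B)}{4k}\ge\frac{\delta^2e^{-z}}{128z}\ge2\delta^3e^{-2z}.
\]
A Poisson variable with mean $n\mu(B)/4$ is a sum of $k$ i.i.d.\ Poisson variables. It is therefore at least $k$ with probability at least $(\delta^3e^{-2z})^k$, which exceeds $e^{-\ell/8}$ for small $\delta$. Thus, with probability at least $3/4$, a Poisson sample of intensity $n\mu/4$ puts the required number $k$ of points in one of the sets $B$. Such a sample has more than $n$ points with probability at most $1/4$. Hence the same event, called $\mathcal A$, has probability at least $1/2$ for our sample of size $n$.

Condition on the sample points lying in the union of the sets $B$, and on $\mathcal A$ choose the first successful $B$. Let $q$ be the $\mu$-measure of the complement of this union, and $n'$ the number of points falling there. The points of $B$ contribute at least $\delta$, in absolute value, to the increment of $S$ over $I'$. Their centring is at most $w/y\le2\delta^3$. The centred contribution of $I'\setminus B$ vanishes if $q=0$, and otherwise has conditional second moment at most
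\[
\frac w{nq}\big((n'-nq)^2+n'\big).
\]
This has expectation at most $2w$, so that contribution exceeds $\delta/4$ in absolute value with probability at most $1/8$. Consequently, with probability at least $3/8$, $S$ has an increment of size at least $\delta/2$ over some $I'$.

On the other hand, the probability that $G$ has an increment larger than $\delta/4$ over some $I'$ is at most $2\lceil e^{\ell/4}\rceil e^{-\ell/(64\delta)}\le1/8$. In any coupling, $\|S-G\|_\infty\ge\delta/8$ with probability at least $1/4$. This contradicts $\mathsf d<\delta/16$. \hfill$\Box$

\subsection*{The upper bound: reduction to a grid}

Let $\eta<1$ be a power of $2$. It will be fixed in the proof of Lemma \ref{lem:rem}, and the constants met until then do not depend on it. By homogeneity we assume that $\varepsilon=\eta/16$ is admissible, and we must show $\W(S,G)\le C$. We write $A\approx A'$ for $\W(A,A')\le C$.

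If $\B_0$ is a white noise of intensity $n\mu$, we can take $G(t)=\B_0(\xi\1_{X\le t})-\B_0(1)Z(t)$. Symmetrisation and Doob's inequality give, for any mark,
\begin{equation}\label{eq:doob}
\tn S^2+\tn G^2\le Cn\,\E(\xi^2).
\end{equation}
Both processes are linear in the mark and $\bar v(\varepsilon)\le1$, so we may replace $\xi$ by $\xi\1_{|\xi|\le\varepsilon}$. The symbols $v$ and $\tau$ still refer to the original mark. Set
\[
\nu=n\mu/2,\qquad m^2=\int\xi^2d\mu\le\eta^2,\qquad M=\Big\lfloor\int\xi^2d\nu\Big\rfloor .
\]
By \eqref{eq:doob} we may assume $M\ge1$. To the position $t$ we assign the \emph{clock time} $1+\int\xi^2\1_{X\le t}\,d\nu$. An interval $J\subset[1,M+1)$ of clock times is identified with the corresponding interval of positions, so that $\int_J\xi^2d\nu=|J|$, its length. Let $Q_i=[i,i+1)$ for $0\le i\le M$. The interval $Q_0$ contains no points.

Call $J$ good if $\int_J\xi^2\1_{|\xi|>y}\,d\nu\le|J|e^{1-2y/|J|}$ for all $y>0$. This holds when $|J|\ge2\varepsilon$, and also when both halves of $J$ are good. For $i\ge1$, let $q_i$ be the largest power of $2$ such that all dyadic subintervals of $Q_i$ of length $1/q_i$ are good. Then $8/\eta\le q_i<\infty$, and some $J\subset Q_i$ of length $1/(2q_i)$ is not good. For $y<\varepsilon$, restoring the marks larger than $\varepsilon$ can only increase the share carried by $\{|\xi|>y\}$. So $\tau_\varepsilon(J)\ge|J|/2$ and $v(J)\ge|J|$, and \eqref{eq:adm} yields $\sum_ie^{-\eta q_i/2}\le\sum_ie^{-6\varepsilon q_i}\le1$.

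For $0\le i\le M$, let $p_i$ be the largest power of $2$ not exceeding
\[
\tilde p_i=\min_{1\le j\le M}\Big(q_j+\frac4\eta\log(1+|i-j|)\Big).
\]
We have $|\tilde p_i-\tilde p_j|\le\frac4\eta\log(1+|i-j|)$, and
\begin{equation}\label{eq:p}
p_i\ge8/\eta,\qquad \tfrac12\le p_{i+1}/p_i\le2,\qquad\sum_ie^{-\eta p_i}\le3 .
\end{equation}
Cut $Q_i$ into $p_i$ equal intervals, called \emph{cells}. Cells are ordered from left to right, and we write $p_J=1/|J|$. Every cell outside $Q_0$ is good. Integrating the tail bound and then using Cauchy--Schwarz, we get for these cells
\begin{equation}\label{eq:cell}
\int_J\xi^2e^{p_J|\xi|}d\nu\le4|J|,\qquad\int_J\xi^4d\nu\le8|J|^3,\qquad\nu(J)\ge|J|p_J^2/8 .
\end{equation}

We now give up a few marks in order to obtain a set of points that affect only the sample size. List the cells outside $Q_0$ by decreasing $\nu(J)/|J|$, and take the shortest initial segment of total length at least $1$. Let $D$ consist of these cells and of the points with clock time at least $M+1$. Since $\int_D\xi^2d\nu\le3$, by \eqref{eq:doob} \emph{we may and do set $\xi=0$ on $D$}. The number $m$ and the clock are kept unchanged. The cells of $Q_0$ and of $D$ are called \emph{inactive}; their total length is at most $3$. The other cells are \emph{active}, and we may assume there is at least one.

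Put $b=m\sqrt{\nu(D)}$ and $a=|\xi|+m/b$. An active cell satisfies $p_J^2/8\le\nu(J)/|J|\le\nu(D)$, so $m/b\le\sqrt8/p_J$. Together with \eqref{eq:cell}, this gives on each active cell
\begin{equation}\label{eq:a}
m^2\nu(J)\le b^2|J|,\qquad a\le2\eta,\qquad\int_Ja^je^{p_Ja/2}d\nu\le C|J|^{j-1}\quad(j=2,3,4).
\end{equation}

By \eqref{eq:p} and a union bound, random variables $\zeta_J$ indexed by the cells obey the following rule:
\begin{equation}\label{eq:max}
\text{if }\ \P(|\zeta_J|>y)\le Ce^{-cp_Jy}\ \text{ for all $J$ and all } y\ge C,\quad\text{then }\ \E\max_J\zeta_J^2\le C'.
\end{equation}
Let $\zeta_J$ be the largest deviation of $S$ on $J$ from its value at the left end. Symmetrisation, L\'evy's inequality and \eqref{eq:cell} give $\E e^{p_J\zeta_J/2}\le4(\E\cosh(p_J\xi\1_J))^n\le4e^{4p_J}$, so \eqref{eq:max} applies. It also applies to the oscillations of $G$, by the reflection principle and because $Z$ varies by at most $\sqrt{2|J|/n}$ on $J$. A coupling of the values at the ends of the cells extends to the whole paths by conditional distributions. It therefore suffices to couple these values.

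\subsection*{Poisson vectors and Gaussian shifts}

We shall work with vectors whose coordinates $u$ are the cells and one more symbol $*$, which records the sample size. Define $\phi(x)=(\phi_u(x))_u$ by
\[
\phi_u=\sum_{J\le u}\xi\1_J\quad\text{for a cell }u,\qquad\phi_*=\psi,\quad\text{where }\psi\equiv m .
\]
For a finite measure $\lambda$, let $\Pi_\lambda$ be the integral of $\phi$ against a compensated Poisson measure of intensity $\lambda$. Let $G_\lambda$ be the centred Gaussian vector with the same covariance. In sums of such vectors the terms are independent. Our first goal is
\begin{equation}\label{eq:poisson}
\Pi_\nu\approx G_\nu .
\end{equation}

Couplings will come from the next lemma. A test function is a smooth function that is bounded together with all its derivatives.

\begin{lem}\label{lem:flow}
Let $(A_\theta,V_\theta)$, $\theta\in[0,1]$, be pairs of random vectors whose laws depend measurably on $\theta$, the law of $A_\theta$ being weakly continuous. Assume that for $0<\theta<1$ and all test functions $F$,
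\[
\frac d{d\theta}\E F(A_\theta)=\E\ps{\nabla F(A_\theta)}{V_\theta}.
\]
Assume also $|V_\theta(u)|\le\alpha(u)+\zeta_\theta$ for all $u$, with $\alpha$ deterministic and $\|\zeta_\theta\|_2\le z$. Then $A_0$ and $A_1$ can be coupled so that $|A_1(u)-A_0(u)|\le\alpha(u)+\zeta$ for all $u$, with $\|\zeta\|_2\le z$.
\end{lem}

\noindent{\bf Proof.} The laws of the $A_\theta$ solve the continuity equation with the square integrable velocity field $\mathsf v_\theta(y)=\E(V_\theta\,|\,A_\theta=y)$. The superposition principle \cite[Thm.\ 8.2.1]{AGS} states that such a solution is the family of marginals of a random absolutely continuous curve $\gamma$ with $\dot\gamma_\theta=\mathsf v_\theta(\gamma_\theta)$. Take the pair $(\gamma_0,\gamma_1)$ and $\zeta=\int_0^1\E(\zeta_\theta\,|\,A_\theta=y)|_{y=\gamma_\theta}\,d\theta$. \hfill$\Box$\medskip

For an active cell put $e_J=\xi\1_J\in L^2(\nu)$. Let $H_0$ be a Euclidean space with an orthogonal basis consisting of a vector $e_J$ for each inactive cell and a vector $z_J$ for every cell, each of squared norm $|J|$. In $H=L^2(\nu)\oplus H_0$ set
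\[
\hat\phi_u=z_u+\sum_{J\le u}e_J,\qquad\hat\phi_*=\psi,\qquad\cC h=\big(\ps h{\hat\phi_u}\big)_u .
\]
Let $\B$ be an isonormal Gaussian process on $H$ and let $\Gamma=2^{-1/2}(\B(\hat\phi_u))_u$. Let $H_D=H_0\oplus L^2(D)$. For an active cell $J$, let $H_J$ be the sum of $H_D$ and the spaces $L^2(J')$ with $J'<J$ active. We define $\Gamma_0,\Gamma_D,\Gamma_J$ like $\Gamma$, after projecting the $\hat\phi_u$ on $H_0,H_D,H_J$ respectively. Thus $\Gamma$ has the law of $\Gamma_0+G_{\nu/2}$. By Doob's inequality and \eqref{eq:max}, $\tn{\Gamma_0}\le C$.

We need to write the terms of a Taylor expansion in the form required by Lemma \ref{lem:flow}. The remainder and the cubic term are handled separately. The identities below hold for all translates of $F$, so they remain valid when an independent vector is added to the Gaussian one.

\subsection*{The Taylor remainder}

Put $\cR F(y;w)=F(y+w)-\sum_{j=0}^3\partial_w^jF(y)/j!$.

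\begin{lem}\label{lem:rem}
Let $\varkappa\in\{1,2\}$. For $A=D$ and for each active cell $A$, there is a random vector $V_A$, depending only on the restriction of $\B$ to $H_A$, such that for all test functions
\[
\E\int_A\cR F(\Gamma_A;\varkappa\phi)\,d\nu=\E\ps{\nabla F(\Gamma_A)}{V_A}.
\]
Moreover $|V_A(u)|\le\alpha_A(u)+\zeta_A$, with $\alpha_A$ deterministic, $\max_u\sum_A\alpha_A(u)\le C$ and $\sum_A\|\zeta_A\|_2\le C$.
\end{lem}

\noindent{\bf Proof.} We treat $\varkappa=1$; for $\varkappa=2$, double the paths below. For $h\in H_A$, write $\sqrt2\,\B(h)=\sigma g$ with $\sigma=\sqrt2\|h\|$ and $g$ standard normal, and put
\[
\cE(h)=e^{\sigma g-\sigma^2/2}-1-\sigma g-\tfrac12\sigma^2(g^2-1).
\]
Taylor's formula in $\sigma$ gives
\begin{equation}\label{eq:E}
|\cE(h)|\le C\sigma^3(1+|g|)^3e^{C\sigma(1+|g|)}.
\end{equation}
By the Cameron--Martin formula, the gradient of $w\mapsto\E\,\cR F(\Gamma_A;w)$ at $w=\cC h$ is $\E(\nabla F(\Gamma_A)\cE(h))$. Suppose that for each $x\in A$ we have a polygonal path in $H_A$ joining $0$ to a point $h$ with $\cC h=\phi(x)$. Then the required identity holds with
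\[
V_A=\int_A\Big(\int_{\text{path of }x}\cE(h)\,\cC(dh)\Big)\,\nu(dx).
\]

Let $\omega=\psi\1_D/b^2$. Its norm is $1/b$, and $\cC\omega$ is the unit vector of the coordinate $*$. For $x\in D$ we use the segment from $0$ to $m\omega$. This gives $\tn{V_D}\le Cm\,\nu(D)^{-1/2}\le C$.

For an active cell, we describe the path starting from its far end. It spreads the jump $\phi(x)$ over longer and longer windows on the left of $x$, which reduces its norm in $H$. Along the way, correctors keep the coordinate $*$ equal to $m$.\smallskip

\emph{The correctors.} For a union of cells $U$, let $e_U=\sum_{J\subset U}e_J$ and $\beta_U=\ps{e_U}\psi/|U|$. By \eqref{eq:a}, $|\beta_U|\le b$. On each active cell $J$, put $\psi^\circ=\psi-\beta_J\xi$. Then $\psi^\circ\1_J\perp e_J$, $|\psi^\circ|\le ba$ and $\int_J(\psi^\circ)^2d\nu\le b^2$. With sums over active cells, set
\[
B_J=b^2+\sum_{J'<J}\int_{J'}(\psi^\circ)^2d\nu,\qquad\omega_J=\frac1{B_J}\Big(\psi\1_D+\sum_{J'<J}\psi^\circ\1_{J'}\Big).
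\]
Then $\cC\omega_J=\cC\omega$ and $\|\omega_J\|=B_J^{-1/2}$.

Fix a level $k\ge0$. Consider the nonempty intervals $I=[j2^k,(j+1)2^k)\cap[0,M+1)$ with $j\ge1$, and let $I^-=[(j-1)2^k,j2^k)$. Put
\[
\gamma_I=\sum_{J\subset I^-\cup I}(\beta_J-\beta_{I^-\cup I})e_J,\qquad b_I=\|\gamma_I\|\le2^{(k+1)/2}b .
\]
We have $\cC\gamma_I(*)=b_I^2$ and, for every cell $u$,
\begin{equation}\label{eq:gamma}
|\cC\gamma_I(u)|\le2^{(k+1)/2}b_I\1_{u\subset I^-\cup I},\qquad\sum_{J\subset I}|J|(\beta_J-\beta_{I^-})^2\le4b_I^2 .
\end{equation}
Sort the intervals of level $k$ with $b_I>0$ into classes according to $\lfloor\log_2(b_I/b)\rfloor$. Let $\rho_I\ge1$ be the rank of $I$ in its class, counted from the left. If $\rho_I\ge2$ and $\rho_Ib_I^2\ge b^2$, we say that $I$ \emph{uses} the intervals $I'$ of its class with rank in $[\rho_I/2,\rho_I)$, and we set
\[
w_I=\sum_{I'}\gamma_{I'}\Big/\sum_{I'}b_{I'}^2,\qquad\kappa_I=\frac1{b_I\sqrt{\rho_I}}.
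\]
In all other cases, including $b_I=0$, set $w_I=\omega$ and $\kappa_I=1/b$.

Each cell lies in at most two sets $I'^-\cup I'$ of a given level. Hence $\cC w_I(*)=1$, $\|w_I\|\le C\kappa_I$ and $\kappa_I\le1/b$ in all cases. On cells, $\cC w_I$ vanishes in the second case, and in the first case
\begin{equation}\label{eq:w}
|\cC w_I(u)|\le\frac{C2^{k/2}}{\rho_Ib_I}\,\#\{I'\text{ used by }I:\ u\subset I'^-\cup I'\}\le C2^{k/2}\kappa_I .
\end{equation}

\emph{The path.} Let $x$ lie in an active cell $J\subset Q_i$, and write $p=p_i$. For a union $U$ of cells before $J$, and $w\in H_J$ with $\cC w(*)=1$, define
\[
h(U,w)=\xi(x)\Big(\frac{e_U}{|U|}+(\beta_J-\beta_U)w\Big)+\psi^\circ(x)\,\omega_J\ \in H_J .
\]
Then $\cC h(U,w)(*)=m$. Let $U_l$ be the union of the $2^l$ cells preceding $J$. The vertices of the path are the following, in order; each nonzero vertex is given a scale $s$.
\begin{itemize}
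\item First $h(U_0,\omega)-\xi(x)z_{U_0}/|U_0|$, with $s^2=|J|$. Its image under $\cC$ is exactly $\phi(x)$.
\item Next $h(U_l,\omega)$ for $0\le l\le\log_2p_{i-1}$, with $s^2=2^l|J|$.
\item Next $h(I^-,w_I)$ for $0\le k<k^*$, where $I\supset J$ has level $k$, with $s^2=2^k$.
\item Finally $0$.
\end{itemize}
Here $k^*=k^*(x)$ is the first $k\ge1$ at which one of the following occurs:
\[
\text{(a) }2^k>i,\qquad\text{(b) }|\psi^\circ(x)|B_J^{-1/2}>a(x)2^{-k/2},\qquad\text{(c) }|\beta_J-\beta_{I^-}|\kappa_I>2^{-k/2}.
\]
Consecutive scales are comparable, and all are at least $p^{-1/2}$. By \eqref{eq:p}, \eqref{eq:w} and the definition of $k^*$, every vertex $h$ except the last satisfies
\[
\|h\|\le Ca/s,\qquad\|\cC h-\phi(x)\|_\infty\le Ca .
\]

\emph{All segments but the last.} Split \eqref{eq:E} according to whether $|g|\le\sqrt{8\eta p}$. On this event, $|\cE|\le C(\sigma\sqrt p)^3e^{C\sigma\sqrt{\eta p}}$. By H\"older's inequality, the part of $\cE$ outside the event has $L^2$ norm at most $C\sigma^3e^{C\sigma^2-\eta p}$. Along the segments $\sigma\le Ca/s\le Ca\sqrt p$, so $\sigma\sqrt{\eta p}\le C\sqrt\eta\,pa$ and $\sigma^2\le C\eta\,pa$. \emph{We now fix $\eta$} so small that both $e^{C\sigma\sqrt{\eta p}}$ and $e^{C\sigma^2}$ are at most $e^{pa/2}$.

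The parts outside the event go into $\zeta_J$. By \eqref{eq:a}, their total $L^2$ norm is at most
\[
Cp^{3/2}e^{-\eta p}\int_Ja^4e^{pa/2}d\nu\le C|J|e^{-\eta p},
\]
and the sum over $J$ is bounded by \eqref{eq:p}.

The other parts give $\alpha_J$. For a vertex $h$ we can write $\cC h-\phi(x)=\xi(x)\chi_h$, where $\chi_h$ depends only on $J$ and on the index $l$ or $k$ of the vertex, and $\chi_h(*)=0$. The displacement of $\cC h$ along a segment is bounded by the sum of $|\xi\chi_h|$ over its two ends. By \eqref{eq:a} we may therefore take
\[
\alpha_J(u)=C\sum_h|\chi_h(u)|\,|J|^{3/2}s^{-3},
\]
where all levels $k$ with $2^k\le i$ are included.

Fix a cell $u$. For the vertex of index $l$, $|\chi_h(u)|\le1$, and it vanishes unless $u\subset U_l$. This happens for at most $2^l$ cells $J$, so these vertices contribute at most $C\sum_l2^l2^{-3l/2}$ to $\sum_J\alpha_J(u)$. For the vertex of level $k$,
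\[
|\chi_h(u)|\le\1_{u\subset I^-\cup I}+|\beta_J-\beta_{I^-}|\,|\cC w_I(u)| .
\]
By \eqref{eq:gamma}, $\sum_{J\subset I}|J||\beta_J-\beta_{I^-}|\le2^{1+k/2}b_I$. An interval of rank $\rho$ is used only by intervals of its class with rank in $(\rho,2\rho]$, and the inverses of these ranks sum to at most $1$. So \eqref{eq:w} gives $\sum_J|J||\chi_h(u)|\le C2^k$ at level $k$. These vertices contribute at most $C\sum_k2^k2^{-3k/2}$. Hence $\sum_J\alpha_J(u)\le C$.\smallskip

\emph{The last segment.} On it $\|\cC h\|_\infty\le C$ and $\|h\|\le Ca2^{-k^*/2}\le C$. We put its whole contribution in $\zeta_J$. By \eqref{eq:E}, it remains to bound $\sum_J\int_Ja^32^{-3k^*/2}d\nu$. The points stopped by (a) contribute at most $C\sum_ii^{-3/2}$. Those stopped by (b) contribute at most
\[
\sum_JB_J^{-3/2}\int_J|\psi^\circ|^3d\nu\le Cb\sum_JB_J^{-3/2}\int_J(\psi^\circ)^2d\nu\le Cb\int_{b^2}^\infty t^{-3/2}dt\le C .
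\]
For (c), use $|J|^2\le|J|^{5/4}$ and \eqref{eq:gamma}. The cells $J\subset I$ that satisfy (c) at level $k$ have
\[
\sum|J|^2\le\min\Big\{2^k,\Big(2^k\kappa_I^2\sum_{J\subset I}|J|(\beta_J-\beta_{I^-})^2\Big)^{5/4}\Big\}\le C2^{5k/4}\min(1,b_I\kappa_I)^{5/2}.
\]
By construction, $\min(1,b_I\kappa_I)\le\min(b_I/b,\rho_I^{-1/2})$ when $b_I>0$. Over the class of index $j$, the $5/2$-th powers of these numbers sum to at most $C\min(1,2^{j/2})$, and $j\le(k+1)/2$. Since $\int_Ja^3d\nu\le C|J|^2$, case (c) contributes at most $C\sum_k(k+1)2^{-k/4}$. \hfill$\Box$

\subsection*{The cubic term}

\begin{lem}\label{lem:cubic}
There is a random vector $V$, depending only on $\B$, such that $\tn V\le C$ and, for all test functions,
\[
\E\int\partial_\phi^3F(\Gamma)\,d\nu=\E\ps{\nabla F(\Gamma)}V .
\]
\end{lem}

\noindent{\bf Proof.} In this proof, integrals, norms and scalar products of functions refer to $\nu$.\smallskip

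\emph{Averages of $p_J^{-2}$.} Given $k\ge0$, call a cell weak if $e^{\eta p_J}\le2^{k/2}$. By \eqref{eq:p}, the weak cells have total length at most $3\cdot2^{k/2}$. The others have $p_J\ge c(k+1)$. So a union of cells $U$ with $|U|\le C2^k$ satisfies
\begin{equation}\label{eq:avg}
\sum_{J\subset U}|J|p_J^{-2}\le C'2^k(k+1)^{-2}.
\end{equation}
If $U$ lies within distance $C2^k$ of $Q_i$, then $k+1$ can be replaced by $k+p_i$. Indeed, if $p_i$ exceeds a large multiple of $k+1$, the bound on $|\tilde p_i-\tilde p_j|$ gives $p_J\ge p_i/4$ on $U$; otherwise \eqref{eq:avg} suffices.\smallskip

\emph{Nested projections.} The blocks of level $-1$ are the active cells. To form the blocks of level $0$, group the active cells from left to right into sets of total length in $[1,2)$, and discard the leftover. To pass from level $k$ to level $k+1$, discard a block of largest $\nu$-measure, merge the others in consecutive pairs, and discard the last one if it is unpaired. Let $\bar k\ge0$ be the first level with no block, and let $D_k\subset\X$ be the complement of the blocks of level $k$. For $0\le k\le\bar k$ and each block $A$ of level $k$,
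\[
2^k\le\int_A\xi^2<2^{k+1},\qquad\int_{D_k}\xi^2\le2^{k+2},\qquad\nu(A)\le2\nu(D_k).
\]
It follows that $A$ spans a clock interval of length at most $C2^k$, and that $cM\le2^{\bar k}\le2M$. It also follows that $\nu(\X)\le CM2^{-k}\nu(D_k)$, so
\begin{equation}\label{eq:Dk}
1/\nu(D_k)\le Cm^22^{-k}.
\end{equation}
This holds for $k=-1$ too, by \eqref{eq:a}. Moreover \eqref{eq:cell}, Cauchy--Schwarz and the second form of \eqref{eq:avg} give, for every $i$,
\[
m^2\le\frac{2M}{\nu(\X)}\le\frac{16M}{\sum_{j=1}^Mp_j^2}\le\frac{16}M\sum_{j=1}^Mp_j^{-2}\le\frac C{(p_i+\bar k)^2}.
\]
In particular $\bar a=|\xi|+m$ satisfies $\int_J\xi^2\bar a^2\le C|J|p_J^{-2}$.

For $-1\le k\le\bar k$, let $P_k$ be the orthogonal projection on the span of the $\xi\1_A$, where $A$ runs over the blocks of level $k$. Put
\[
r_k=\psi-P_k\psi,\qquad\sigma_k=\|r_k\|,\qquad\hat r_k=r_k/\sigma_k,\qquad P_k'=P_k+\hat r_k\ps{\hat r_k}\cdot ,
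\]
and $P'_{\bar k+1}=0$. The projections $P'_k$ decrease with $k$, and $P'_k\psi=\psi$ for $k\le\bar k$. Since $r_k=m$ on $D_k$, we have $\sigma_k^2\ge m^2\nu(D_k)$. On a block $A$ we have $|P_k\psi|\le|\xi|m(\nu(A)/|A|)^{1/2}$. With \eqref{eq:a} and \eqref{eq:Dk}, this gives
\begin{equation}\label{eq:point}
|\hat r_k|\le C\bar a\,2^{-k/2}\quad(k\ge-1),\qquad|P_k'\chi|\le C\bar a\,2^{-k/2}\|\chi\|\quad(k\ge0).
\end{equation}

\emph{Definition of $V$.} Let $\Delta_k=P_k'-P_{k+1}'$. For a sequence of functions $g=(g_0,\dots,g_{\bar k+1})$, with $g_{-1}=0$, define an operator of finite rank by
\[
K[g]\chi=P'_{-1}\sum_{k=-1}^{\bar k}(g_k+g_{k+1})\,\Delta_k\chi .
\]
For $\varphi$ in the range of $P'_{-1}$, let $K_\varphi=K[g]$ with $g_k=\varphi-P_k'\varphi$. When $\chi=\varphi$ the sum telescopes to $\varphi^2$, so $\ps{K_\varphi\varphi}\varphi=\int\varphi^3$. Thus the symmetrisation of the tensor $\ps{K_{\phi_u}\phi_{u'}}{\phi_{u''}}$ is $\int\phi_u\phi_{u'}\phi_{u''}$.

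For an operator $K$ of finite rank and an orthonormal basis $(f_j)$, put
\[
I_2(K)=\sum_{j,j'}\ps{Kf_j}{f_{j'}}\big(\B(f_j)\B(f_{j'})-\1_{j=j'}\big).
\]
Two Gaussian integrations by parts give the identity of the lemma with $V(u)=2I_2(K_{\phi_u})$. To bound $V$ we use the standard estimates for Gaussian quadratic forms:
\begin{equation}\label{eq:HW}
\E I_2(K)^4\le C\|K\|_\HS^4,\qquad\P(|I_2(K)|>y)\le2\exp\Big(-c\min\Big\{\frac{y^2}{\|K\|_\HS^2},\frac y{\|K\|_{\rm op}}\Big\}\Big).
\end{equation}
The ranges of the $\Delta_k$ are orthogonal, so the squared Hilbert--Schmidt norms of the terms of $K[g]$ add. For $k\ge0$ we apply \eqref{eq:point}. For $k=-1$ we write $P'_{-1}g_0P'_{-1}$ in the basis formed by $\hat r_{-1}$ and the $e_J/\sqrt{|J|}$ with $J$ active. Its squared norm is at most $\sum_J|J|^{-2}(\int_Jg_0\xi^2)^2+2\|g_0\hat r_{-1}\|^2$. With \eqref{eq:cell}, we obtain
\begin{equation}\label{eq:HS}
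\|K[g]\|_\HS^2\le C\sum_{J\text{ active}}|J|\int_Jg_0^2+C\sum_{k=0}^{\bar k+1}2^{-k}\int g_k^2\bar a^2 .
\end{equation}

For $u=*$, only $g_{\bar k+1}=\psi$ is nonzero, and $\E V(*)^2\le C2^{-\bar k}m^2\int\bar a^2\le C$. For a cell $u$, split $g_k=g_k'+g_k''(\phi_u)$, where
\[
g_k'=(\phi_u-P_k\phi_u)\1_{D_k^c},\qquad g_k''(\varphi)=\varphi\1_{D_k}-\hat r_k\ps{\hat r_k}\varphi .
\]
At the index $\bar k+1$ we set $g'_k=0$, $D_k=\X$ and $\hat r_k=0$.\smallskip

\emph{The part $g'$.} Let $p=p_u$. We have $|g_k'|\le|\xi|$, and $g_k'$ is supported on at most one block, the one which straddles the right end of $u$. By \eqref{eq:HS}, \eqref{eq:p} and the second form of \eqref{eq:avg},
\[
\|K[g']\|_\HS^2\le C/p+C\sum_{k\ge0}(p+k)^{-2}\le C/p .
\]
For the operator norm, expanding $\Delta_{-1}\chi$ in the basis above gives $\|g_0'\Delta_{-1}\chi\|\le C\|\chi\|/p$. By \eqref{eq:point}, the term of index $k\ge0$ is pointwise at most $C\|\Delta_k\chi\|F_k$, where $F_k=2^{-k/2}\bar a\,|g'_k+g'_{k+1}|$. Integrating over the support of the factor of lower level gives $\ps{F_k}{F_{k'}}\le Cp^{-2}2^{-|k-k'|/2}$. Hence $\|K[g']\|_{\rm op}\le C/p$. By \eqref{eq:HW} and \eqref{eq:max}, the maximum over $u$ of $|I_2(K[g'])|$ has $L^2$ norm at most $C$.\smallskip

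\emph{The part $g''$.} We claim that for any disjoint runs $U$ of consecutive cells,
\begin{equation}\label{eq:var}
\sum_U\|K[g''(\xi\1_U)]\|_\HS^2\le C .
\end{equation}
For $0\le j\le\bar k$ put $\psi_j=r_j-r_{j-1}$, so that $\|\psi_j\|^2=\sigma_j^2-\sigma_{j-1}^2$. This function is orthogonal to $\xi\1_A$ for each block $A$ of level $j$. After the blocks of level $j$ contained in $U$ are removed, what remains of $U$ lies in $D_j$ and at most two blocks. Thus $|\ps{\psi_j}{\xi\1_U}|\le C2^{j/2}\|\psi_j\1_U\|$. Also $\ps{r_{-1}}{\xi\1_U}=0$. The Minkowski and Cauchy--Schwarz inequalities now give
\[
2^{-k}\sum_U\ps{\hat r_k}{\xi\1_U}^2\le C\lambda_k,\qquad\lambda_k:=\sigma_k^{-2}\sum_{j=0}^k2^{(j-k)/2}\|\psi_j\|^2\le1 .
\]
In particular $\sum_U\|g_0''(\xi\1_U)\|^2\le C$, which handles the first sum in \eqref{eq:HS}. In the second sum, the terms $\varphi\1_{D_k}$ contribute at most $C\sum_k(k+1)^{-2}$, by \eqref{eq:avg}. What remains is at most $C\sum_k\lambda_k\int\hat r_k^2\bar a^2$.

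By \eqref{eq:point}, the weak cells contribute at most $C2^{-k/2}$ to $\int\hat r_k^2\xi^2$. On the other active cells we use $r_k=r_{-1}+P_{-1}r_k$ and \eqref{eq:cell}, which give
\[
\int_J\xi^2r_k^2\le2\int_Jr_{-1}^2+16p_J^{-2}\int_Jr_k^2 .
\]
Since $m\le C/(k+1)$, we get $\int\hat r_k^2\bar a^2\le C(k+1)^{-2}+C\sigma_{-1}^2/\sigma_k^2$. Finally, the $\sigma_k$ increase, so
\[
\sum_k\lambda_k\frac{\sigma_{-1}^2}{\sigma_k^2}\le C\sigma_{-1}^2\sum_{j\ge0}\frac{\sigma_j^2-\sigma_{j-1}^2}{\sigma_j^4}\le C .
\]
This proves \eqref{eq:var}.

For a run $U$, let $\Omega(U)$ be the supremum of the left side of \eqref{eq:var} over the partitions of $U$ into runs. The function $\Omega$ is superadditive and bounded by $C$. By \eqref{eq:HW}, the increment of $u\mapsto I_2(K[g''(\phi_u)])$ over $U$ has fourth moment at most $C\Omega(U)^2$. M\'oricz's inequality \cite[Thm.\ 1]{Mo} states that, under such a bound with $\Omega$ superadditive, the maximum of the partial sums has fourth moment at most $C\Omega(\text{all cells})^2$. This completes the bound on $\tn V$. \hfill$\Box$

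\subsection*{Coupling of the Poisson sample}

We first show $\Gamma_0+\Pi_\nu\approx\Gamma+2\Pi_{\nu/8}$. For this we replace $\Pi_\lambda$ by $G_{\lambda/2}+2\Pi_{\lambda/8}$, where $\lambda$ is the restriction of $\nu$ first to $D$ and then to each active cell, from left to right.

On $D$ only the coordinate $*$ is involved. The quadratic Wasserstein distance between a Poisson law and the normal law with the same mean and variance is at most $1$ \cite[Prop.\ 3.1]{DMR}. So this replacement costs at most $3m$.

When we reach the cell $J$, the Gaussian part already present is $\Gamma_J$. Keep it and the other Poisson parts, and interpolate on $J$ by $\Pi_{(1-\theta)\lambda}+G_{\theta\lambda/2}+2\Pi_{\theta\lambda/8}$. Let $A_\theta$ be the total. The terms of orders two and three cancel in the derivative, which leaves
\[
\frac d{d\theta}\E F(A_\theta)=\E\int_J\Big(\frac18\cR F(A_\theta;2\phi)-\cR F(A_\theta;\phi)\Big)d\nu .
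\]
Apply Lemmas \ref{lem:rem} and \ref{lem:flow}, and glue the successive couplings. The deterministic errors add up to at most $C$ in each coordinate, and the random errors add up to at most $C$ in $L^2$. This proves the first claim.

Next take $A_\theta=\Gamma+2\Pi_{(1-\theta)\nu/8}+G_{\theta\nu/2}$. Now
\[
\frac d{d\theta}\E F(A_\theta)=-\E\int\Big(\frac16\partial^3_\phi F(A_\theta)+\frac18\cR F(A_\theta;2\phi)\Big)d\nu .
\]
The three lemmas give $A_0\approx A_1$. Since $A_1$ has the law of $\hat G:=\Gamma_0+G_\nu$, and $\tn{\Gamma_0}\le C$, we have proved \eqref{eq:poisson}.

\subsection*{Return to a sample of size $n$}

Let $\bar\phi=\int\phi\,d\mu$ and $\Lambda y=y-y(*)\bar\phi/m$. Then $\|\Lambda y\|_\infty\le2\|y\|_\infty$ and $\Lambda\phi=\phi-\bar\phi$. Let $T_k$ be the sum of $k$ independent copies of $\phi-\bar\phi$ under $\mu$, and let $T'$ be an independent walk with the same law. By \eqref{eq:doob}, $\tn{T_k}^2\le Cm^2k$. On the grid, $S$ has the law of $T_n$ and $G$ has the law of $\sqrt2\Lambda G_\nu$.

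We first estimate the cost of adding one point. Expand $F\circ\Lambda$ at $\hat G$ in the direction $\phi$ and integrate against $\nu$. The linear term vanishes. The quadratic term is treated by Gaussian integration by parts in $G_\nu$, and the others by Lemmas \ref{lem:rem} and \ref{lem:cubic}. Since $\tn{G_\nu}\le Cm\sqrt n$, we obtain
\[
\E F(\Lambda\hat G+T_1)-\E F(\Lambda\hat G)=\E\ps{\nabla F(\Lambda\hat G)}{V'},\qquad\tn{V'}\le\frac Cn(1+m\sqrt n)\le\frac C{\sqrt n}.
\]
Let $\epsilon_\theta\in\{0,1\}$ be independent of everything else, with $\P(\epsilon_\theta=0)=(1-\theta)^2$. Lemma \ref{lem:flow} applies to $A_\theta=\Lambda\hat G+\epsilon_\theta T_1$ with $V_\theta=2V'\1_{\epsilon_\theta=0}/(1-\theta)$. Adding points one at a time, we get
\begin{equation}\label{eq:one}
\W(\Lambda\hat G+T_k,\Lambda\hat G+T_{k'})\le C|k-k'|/\sqrt n .
\end{equation}

Let $N,N'$ be Poisson variables with mean $n/2$, independent of each other and of the walks. The pair $(\Lambda\Pi_\nu,\Pi_\nu(*))$ has the law of $(T_N,m(N-n/2))$, whereas $\Lambda G_\nu$ and $G_\nu(*)$ are independent. Put $L=\lfloor(n/2-G_\nu(*)/m)_+\rfloor$. In the coupling \eqref{eq:poisson},
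\[
\tn{T_N-\Lambda G_\nu}\le C,\qquad m^2\,\E|(n-N)_+-L|\le C .
\]
We also have $\E(N-n)_+\le C$ and $\E(L-N')^2\le Cn$. Therefore
\[
T_n\ \approx\ T_N+T'_{(n-N)_+}\ \approx\ \Lambda\hat G+T'_L\ \approx\ \Lambda\hat G+T'_{N'}\ \approx\ \sqrt2\,\Lambda G_\nu .
\]
The first step holds because the second vector has the law of $T_{\max(n,N)}$. The second uses the two bounds displayed above and $\tn{\Gamma_0}\le C$. The third is \eqref{eq:one} conditionally on $(L,N')$, which is independent of $\Lambda\hat G$. The last is \eqref{eq:poisson} again. This proves the upper bound and ends the proof of Theorem \ref{theo:main}. \hfill$\Box$

\section{Proof of Theorem \ref{theo:law}}

We may assume that $\xi$ is not almost surely zero.\medskip

(i) First suppose that $X$ has no atoms. We check that $r=2R_n^*$ is admissible, and by homogeneity we take $r=1$. Since $\Phi(x)\ge x^2/e$ for $x\ge1$, we have $\bar v(1)\le e/4$. For $0<y\le1$,
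\[
\exp\Big(-\frac1y\Big(1+\log\frac{v(I)}{v(I,y)}\Big)-\frac1{v(I)}\Big)\le e^{-1/y}v(I,y)\le n\,\E\big(\Phi(|\xi|)\1_{X\in I}\big).
\]
Taking the supremum over $y$ and summing over $I$ gives \eqref{eq:adm}. Theorem \ref{theo:main} then gives the bound.

In general, let $F$ be the distribution function of $X$. On an enlarged probability space, $X=F^{-1}(U)$ with $U$ uniform. The processes attached to $(X,\xi)$ are those attached to $(U,\xi)$ composed with $F$, and this composition does not increase uniform distances.\medskip

(ii) Let $r$ be admissible and $0<y\le r$. The set $\{|\xi|>y\}$ is an interval of positions. It contains $\lfloor\bar v(y)/(ry)\rfloor$ disjoint intervals with $v(I)=ry$, and each has $\tau_r(I)\ge y$. By \eqref{eq:adm}, $\bar v(y)\le2r^2e^{2r/y}$. Splitting the range of $|\xi|$ at the points $2^{-j}r$, we find
\[
n\,\E\,\Phi\Big(\frac{|\xi|}{5r}\Big)\le\frac1{25r^2}\Big(\bar v(r)+\sum_{j\ge0}\bar v(2^{-j-1}r)e^{-5\cdot2^j}\Big)\le\frac1{25}\Big(1+2\sum_{j\ge0}e^{-2^j}\Big)<1 .
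\]
Hence $R_n^*\le5R_n$.\medskip

(iii) If $f$ is bounded, then $R_n^*\le\|f\|_\infty\log n$ for $n\ge3$, which gives the upper bound. For the lower bound, fix $0<y<\|f\|_\infty$. Apply the Lebesgue density theorem to the measure $f(t)^2\P(X\in dt)$ and the set $\{|f|>y\}$. It provides an interval $I_0$, independent of $n$, with $v(I_0,y)\ge\frac34v(I_0)>0$. Cut $I_0$ into $\lceil\sqrt n\rceil$ intervals of equal $v$-measure, which is of order $\sqrt n$. At least half of them have $v(I,y)\ge v(I)/2$, and hence $\tau_r(I)\ge y/2$ for all $r\ge y$.

For $y\le r\le\frac y8\log n$, the sum in \eqref{eq:adm} is then at least $(\frac12-o(1))n^{1/4}$, uniformly in $r$. For $r<y$, we have $\bar v(r)\ge\bar v(y)>r^2$ once $n$ is large. So $R_n\ge\frac y8\log n$ for large $n$. Letting $y$ increase to $\|f\|_\infty$ and applying Theorem \ref{theo:main} concludes the proof. \hfill$\Box$

\begin{thebibliography}{99}\small
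\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{BM} P. Berthet, D. M. Mason, Revisiting two strong approximation results of Dudley and Philipp, arXiv:math/0612701.
\bibitem{Bh} P. K. Bhattacharya, Convergence of sample paths of normalized sums of induced order statistics, \emph{Ann. Statist.} 2 (1974).
\bibitem{Bo} J.-M. Bony, Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires, \emph{Ann. Sci. \'Ec. Norm. Sup.} 14 (1981).
\bibitem{CMU} M. D. Cattaneo, R. P. Masini, W. G. Underwood, Higher-order Yurinskii coupling, arXiv:2611.41795.
\bibitem{CY} M. D. Cattaneo, R. Yu, Strong approximations for empirical processes indexed by Lipschitz functions, arXiv:2406.04191.
\bibitem{Ch} S. Chatterjee, A new approach to strong embeddings, arXiv:0711.0501.
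\bibitem{DMR} J. Dedecker, F. Merlev\`ede, E. Rio, Normal approximation for partial sums: general convex costs, arXiv:2603.01909.
\bibitem{ER} P. Erd\H os, A. R\'enyi, On a new law of large numbers, \emph{J. Analyse Math.} 23 (1970).
\bibitem{Ho} L. Horv\'ath, Approximations for hybrids of empirical and partial sums processes, \emph{J. Statist. Plann. Inference} 88 (2000).
\bibitem{Ko} V. I. Koltchinskii, Koml\'os--Major--Tusn\'ady approximation for the general empirical process and Haar expansions of classes of functions, \emph{J. Theoret. Probab.} 7 (1994).
\bibitem{KMT} J. Koml\'os, P. Major, G. Tusn\'ady, An approximation of partial sums of independent RV's and the sample DF. I, \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975).
\bibitem{MR} J.-F. Marckert, D. Renault, A functional central limit theorem for the partial sums of sorted i.i.d.\ random variables, arXiv preprint, February 2013.
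\bibitem{Mo} F. M\'oricz, Moment inequalities and the strong laws of large numbers, \emph{Z. Wahrsch. Verw. Gebiete} 35 (1976).
\bibitem{Pe} R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).
\bibitem{Rio94} E. Rio, Local invariance principles and their application to density estimation, \emph{Probab. Theory Related Fields} 98 (1994).
\bibitem{Rio09} E. Rio, Upper bounds for minimal distances in the central limit theorem, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45 (2009).
\bibitem{Sa84} A. I. Sakhanenko, Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed, \emph{Trudy Inst. Mat. (Novosibirsk)} 3 (1984).
\bibitem{Sa06} A. I. Sakhanenko, Estimates in the invariance principle in terms of truncated power moments, \emph{Siberian Math. J.} 47 (2006).
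\bibitem{St} W. Stute, Nonparametric model checks for regression, \emph{Ann. Statist.} 25 (1997).
\bibitem{VW} A. W. van der Vaart, J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem{Zh} A. Zhai, A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate, arXiv:1602.05565.
\end{thebibliography}
\end{document}
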